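\documentclass[11pt,leqno]{article}
\usepackage{a4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vfi}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Khintchine and Jarn\'{\i}k theorems for the wave equation damped on an interior hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the wave equation on a compact manifold or a smooth bounded domain of dimension $d$, with damping concentrated on a regular level set $\{\vfi=\xi\}$. We study how the energy decay of regular solutions depends on the position $\xi$. With no assumption on the geodesics, we prove logarithmic decay for all $\xi$ outside a set of Hausdorff dimension zero, and even of logarithmic dimension at most $d+1$. Suppose next that the level sets avoid the boundary and satisfy the transverse geometric control condition. Then the energy decays at least like $t^{-1/d}$, up to a logarithm, for almost every $\xi$, and for $\sigma>d$ the positions where the rate $t^{-1/\sigma}$ fails form a set of Hausdorff dimension at most $(d+1)/(\sigma+1)$. Examples with variable coefficients show that these three exponents cannot be improved in any dimension $d\geq2$. The upper bounds replace Diophantine approximation by a Sturm type count of the level sets on which a quasimode almost vanishes.
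\end{abstract}

\section{Introduction}

The decay of damped waves is well understood in two opposite situations.
\begin{enumerate}
\item The damping acts on an open set. The geodesics then govern the rate. It is exponential under the geometric control condition \cite{RT,BLR}, and for regular data it is always at least logarithmic \cite{Le}.
\item The damping acts at one point $\xi$ of a string with fixed ends. The arithmetic of $\xi$ then governs the rate \cite{BRT,Tu,JTZ,AHT}. Some solutions do not decay if $\xi$ is rational, while for almost every $\xi$ the energy of regular solutions decays like $1/t$ up to a logarithm \cite{JTZ,CPSST}. Hassine \cite{Ha} obtained logarithmic decay from a Carleman estimate when $\xi$ is not approximated by rationals faster than exponentially.
\end{enumerate}
Our aim is to carry the second theory to any dimension and to general geometries, where there is no formula for the eigenfunctions.

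Let $\Omega$ be a smooth compact connected Riemannian manifold of dimension $d\geq1$, with a smooth and possibly empty boundary. Let $\rho>0$ be smooth and put $\Delta=\rho^{-1}\mathrm{div}(\rho\nabla\,\cdot\,)$. All volume and surface measures include the weight $\rho$. A smooth bounded domain of $\R^d$ with $\rho=1$ is the basic example. Let $\vfi:\Omega\to\R$ be smooth, and let $I\subset\vfi(\Omega)$ be a compact interval of regular values of $\vfi$ and of $\vfi|_{\partial\Omega}$. For $\xi\in I$ the damper is
\[
\Sigma_\xi=\{\vfi=\xi\}.
\]
One may think of parallel hyperplane sections, or of small concentric spheres. We consider
\begin{align}
&\ddot u-\Delta u=0&&\text{in }(\Omega\setminus\Sigma_\xi)\times(0,+\infty),\label{w1}\\
&u_+=u_-,\quad\partial_\nu u_+-\partial_\nu u_-=\dot u&&\text{on }\Sigma_\xi\times(0,+\infty),\\
&u=0&&\text{on }\partial\Omega\times(0,+\infty),\\
&u(\cdot,0)=u^0,\quad\dot u(\cdot,0)=u^1&&\text{in }\Omega,\label{w4}
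\end{align}
where $\nu=\nabla\vfi/|\nabla\vfi|$ and $u_\pm$ is the restriction of $u$ to $\{\pm(\vfi-\xi)>0\}$.

We write $\|\cdot\|$ and $\|\cdot\|_\xi$ for the norms of $L^2(\Omega)$ and $L^2(\Sigma_\xi)$, and $\delta_\xi$ for the surface measure of $\Sigma_\xi$. The energy and its derivative are
\[
\mathcal E(t)=\tfrac12\left(\|\nabla u(t)\|^2+\|\dot u(t)\|^2\right),\qquad \dot{\mathcal E}(t)=-\|\dot u(t)\|_\xi^2 .
\]
The energy space is $H_0^1(\Omega)\times L^2(\Omega)$, with the first component taken modulo constants if $\partial\Omega=\emptyset$. On this space the operator
\[
\A_\xi(u,v)=(v,\Delta u-v\delta_\xi),\qquad
\mathcal D(\A_\xi)=\{(u,v):\ v\in H^1_0,\ \Delta u-v\delta_\xi\in L^2\},
\]
has compact resolvent and generates a contraction semigroup (see \cite{CST}). It is injective, hence invertible. We measure the decay by
\[
D_\xi(t)=\sup\left\{\mathcal E(t):\ \|(u^0,u^1)\|_{\mathcal D(\A_\xi)}\leq1\right\}\asymp\|\e^{t\A_\xi}\A_\xi^{-1}\|^2 .
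\]

Much less is known for $d\geq2$ than for the string. Jaffard, Tucsnak and Zuazua \cite{JTZ} proved strong stability for generic curves in a plane domain, and showed that the decay is not uniform if the domain is strictly convex. Christianson, Schenck and Taylor \cite{CST} proved in every dimension that strong stability holds if and only if no eigenfunction vanishes on the damper. These results give no rate. A rate requires lower bounds on the traces of all eigenfunctions and quasimodes. In general geometries, Galkowski and L\'eautaud \cite{GL} proved such bounds for the pair $(u,\partial_\nu u)$, but the damper only sees $u$. Toth and Zelditch \cite{TZ} bounded the trace of $u$ alone, under dynamical assumptions and after discarding a subsequence of eigenfunctions of small density.

Our first result needs no assumption on the geodesics. The \emph{logarithmic dimension} of a subset of $\R$ is the infimum of the numbers $p$ for which its Hausdorff measure with gauge $r\mapsto|\ln r|^{-p}$ vanishes. A set of finite logarithmic dimension has Hausdorff dimension zero.

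\begin{thm}\label{T1}
There is a set $\mathcal N\subset I$ of logarithmic dimension at most $d+1$ such that, for every $\xi\in I\setminus\mathcal N$ and every integer $n\geq1$, the solutions of \eqref{w1}--\eqref{w4} satisfy
\[
\mathcal E(t)\leq\frac{C_{\xi,n}}{(\ln(2+t))^{2n}}\,\|(u^0,u^1)\|^2_{\mathcal D(\A_\xi^n)},\qquad t\geq0 .
\]
If $\Omega$, its boundary, its metric, $\rho$ and $\vfi$ are real analytic and $\Sigma_\xi$ is connected, this remains true when the damping acts only on an arbitrary nonempty open subset of $\Sigma_\xi$.
\end{thm}

The last statement applies, for instance, to an arbitrarily small flat disc translated in its normal direction inside an analytic convex domain. The proof also shows that, for $\xi\notin\mathcal N$, every normalized eigenfunction of frequency $\lambda$ satisfies $\|u\|_\xi\geq\e^{-C(1+\lambda)}$. This is the goodness property studied in \cite{TZ}, for the whole sequence of eigenfunctions.

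A polynomial rate requires that the waves reach the damper. For $\gamma\geq0$, let $I_\gamma$ be the set of $\xi\in I$ for which there is a constant $K$ such that
\begin{equation}\label{obs}
\|u\|\leq B\left(\lambda^{-1}\|(\Delta+\lambda^2)u\|+\|u\|_\xi+\lambda^{-1}\|\partial_\nu u\|_\xi\right),\qquad u\in H^2\cap H^1_0,
\end{equation}
holds with $B=K\lambda^\gamma$ for all $\lambda\geq K$. This inequality involves both Cauchy data, and there is no arithmetic in it. For a string, $I_0=I$. In general $\xi\in I_0$ as soon as $\Sigma_\xi$ satisfies the transverse geometric control condition of \cite{GL}. When $\partial\Omega=\emptyset$, this condition says that every geodesic crosses $\Sigma_\xi$ transversally. (The paper \cite{GL} takes $\rho=1$. Conjugation by $\rho^{1/2}$ only adds a bounded potential, which is absorbed for large $\lambda$.) On a closed surface of negative curvature with $\rho=1$, one has $I_\gamma=I$ for every $\gamma>0$ by \cite[Theorem 1.2]{GZ}.

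\begin{thm}\label{T2}
Assume that $\Sigma_\xi\cap\partial\Omega=\emptyset$ for $\xi\in I$.
\begin{itemize}
\item[i)] For almost every $\xi\in I_0$ and every $\alpha>2/d$,
\[
D_\xi(t)=O\left(t^{-1/d}(\ln t)^{\alpha}\right).
\]
\item[ii)] Let $\gamma\geq0$ and $\sigma>d+3\gamma$. Then $D_\xi(t)=O(t^{-1/\sigma})$ for all $\xi\in I_\gamma$ outside a set of Hausdorff dimension at most
\[
\frac{d+1+\gamma}{\sigma+1-2\gamma}<1 .
\]
\end{itemize}
\end{thm}

For a homogeneous string, i) is the rate obtained from Khintchine's theorem in \cite{CPSST}, and the bound $2/(\sigma+1)$ in ii) is the Jarn\'{\i}k--Besicovitch dimension. On a closed surface of negative curvature, ii) gives the rate $t^{-1/2+o(1)}$ for almost every small circle with a given centre.

Particular geometries may do better than these bounds. As general statements, however, both theorems have the right exponents.

\begin{thm}\label{T3}
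Let $d\geq2$. Each of the following occurs on the torus of dimension $d$, for a suitable smooth metric and suitable $\rho$, $\vfi$ and $I$.
\begin{itemize}
\item[i)] The set of $\xi\in I$ for which $D_\xi(t)=O((\ln t)^{-2})$ fails has logarithmic dimension $d+1$.
\item[ii)] Every geodesic crosses every $\Sigma_\xi$ transversally, and yet
\[
\limsup_{t\to+\infty}t^{1/d}D_\xi(t)>0\quad\text{for almost every }\xi\in I .
\]
Moreover, for every $\sigma>d$, the set of $\xi\in I$ for which $D_\xi(t)=O(t^{-1/\sigma})$ fails has Hausdorff dimension $(d+1)/(\sigma+1)$.
\end{itemize}
\end{thm}

For a string, the bad positions up to frequency $\Lambda$ lie near $O(\Lambda^2)$ rational numbers. We show that in general they lie near $O(\Lambda^{d+1})$ points. This is the expected number, since there are $O(\Lambda^d)$ eigenfunctions and each of them vanishes on $O(\Lambda)$ level sets. The difficulty is that eigenvalues may be multiple or extremely close, so that all linear combinations must be counted. We overcome it by a Sturm type principle: waves of the same frequency which vanish on distinct level sets, within a fraction of a wavelength, are linearly independent in a quantitative sense. It matters here that $\Sigma_\xi$ separates $\Omega$. On a flat torus, each of the nonseparating circles $\{x=\xi\}$ carries the zeros of $\sin(x-\xi)$.

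Several classical ideas enter the proofs. Cutting eigenfunctions along their zeros goes back to Courant. The almost orthogonality in Section~\ref{S3} is analogous to that of the eigenvectors of a monotone operator function, due to Virozub and Matsaev (see \cite{Ma}). The average over the frequency is an elementary case of the spectral averaging of Birman and Solomyak \cite{BS}. The examples use the $L^2$ argument of C\'ordoba \cite{Co} and the mass transference principle of Beresnevich and Velani \cite{BV}.

Sections~\ref{S2} and~\ref{S3} contain the two counting estimates. In Section~\ref{S4} we turn them into resolvent estimates and prove Theorems~\ref{T1} and~\ref{T2}. Theorem~\ref{T3} is proved in Appendix~\ref{SA}.

\section{Counting estimate at the exponential scale}\label{S2}

Let $(e_k)$ be an orthonormal basis of eigenfunctions of $-\Delta$, with Dirichlet conditions and eigenvalues $\lambda_k^2$. By Weyl's law, at most $C\Lambda^d$ of the $\lambda_k$ lie in $[0,\Lambda]$ when $\Lambda\geq1$. In this section and the next, $c$ and $C$ depend only on $\Omega$, $\rho$, $\vfi$ and $I$.

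Near $\vfi^{-1}(I)$ there is a vector field $X$, tangent to $\partial\Omega$, with $X\vfi=1$. Its flow identifies a neighbourhood of $\vfi^{-1}(I)$ with the product of an interval and a fixed level set $\Sigma$.

We use the following consequence of the Carleman estimates of Lebeau and Robbiano \cite{LR} (see also \cite{GL}; lower order terms do not affect these estimates). For every $\xi\in I$ there is an integer $K\geq1$ such that
\begin{equation}\label{carl}
\|u\|\leq\e^{K\Lambda}\left(\|(\Delta+\lambda^2)u\|+\|u\|_\xi+\|\nabla u\|_\xi\right)
\end{equation}
for all $\Lambda\geq1$, $0\leq\lambda\leq\Lambda$ and $u\in H^2\cap H_0^1$. Let $I^K$ be the set of $\xi$ for which \eqref{carl} holds with a given $K$.

We say that $\xi$ is \emph{$(\Lambda,\eps)$-nodal} if there is a linear combination $u$ of eigenfunctions, whose eigenvalues lie in a subinterval of $[0,\Lambda^2]$ of length $\eps$, such that $\|u\|=1$ and $\|u\|_\xi\leq\eps$.

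\begin{thm}\label{C1}
Let $K\geq1$. For $\Lambda$ large enough, the $(\Lambda,\e^{-5K\Lambda})$-nodal points of $I^K$ can be covered by $C\Lambda^{d+1}$ intervals of length $4\e^{-2K\Lambda}$.
\end{thm}

\begin{proof}
Put $B=\e^{K\Lambda}$, $\eps=B^{-5}$ and $r=B^{-2}$. Split the eigenvalues in $[0,\Lambda^2]$ into clusters by cutting at every gap larger than $\eps$. Let $V$ be the span of the eigenfunctions of one cluster, and let $\lambda^2$ be one of its eigenvalues. Weyl's law and the Sobolev embedding give
\begin{equation}\label{clu}
\|(\Delta+\lambda^2)u\|\leq\Lambda^C\eps\|u\|,\qquad\|u\|_{C^2}\leq\Lambda^C\|u\|,\qquad u\in V .
\end{equation}
The function attached to a nodal point belongs to one of the spaces $V$, and their dimensions add up to at most $C\Lambda^d$. It is therefore enough to prove the following, for a small constant $\eta>0$. An interval of length $\eta/\Lambda$ cannot contain $m=\dim V+1$ points $\xi_1<\dots<\xi_m$ of $I^K$, at mutual distances at least $2r$, with unit vectors $u_i\in V$ such that $\|u_i\|_{\xi_i}\leq\eps$.

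Suppose that it does. Choose numbers $c_i$ with $\sum c_iu_i=0$ and $\max|c_i|=1$. Let $\theta_i$ be equal to $1$ on $\{\vfi\leq\xi_i\}$, equal to $0$ on $\{\vfi\geq\xi_i+\eps\}$, and affine in $\vfi$ in between. The function
\[
w=\sum_{i=1}^mc_i\theta_iu_i\in H_0^1(\Omega)
\]
is supported in $\{\xi_1\leq\vfi\leq\xi_m+\eps\}$.

Set $q(u,v)=\la\nabla u,\nabla v\ra-\lambda^2\la u,v\ra$. If $i<j$, then $\theta_j=1$ on the support of $\theta_i$, so
\[
|q(\theta_iu_i,\theta_ju_j)|=|\la\theta_iu_i,(\Delta+\lambda^2)u_j\ra|\leq\Lambda^C\eps .
\]
By \eqref{clu} we have $\|u_i\|_x\leq\Lambda^C\eps$ for $|x-\xi_i|\leq\eps$. Hence
\[
q(\theta_iu_i,\theta_iu_i)=\|u_i\nabla\theta_i\|^2-\mathrm{Re}\,\la(\Delta+\lambda^2)u_i,\theta_i^2u_i\ra\leq\Lambda^C\eps .
\]
Since $m\leq C\Lambda^d$, we obtain $q(w,w)\leq\Lambda^C\eps$. The Poincar\'e inequality along the flow of $X$ gives $\|w\|\leq C\eta\Lambda^{-1}\|\nabla w\|$. For $\eta$ small it follows that
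\[
\|w\|_{H^1}^2\leq\Lambda^C\eps .
\]

On the layer $\{\xi_i-r<\vfi<\xi_i\}$ the function $w$ coincides with $U_i=\sum_{j\geq i}c_ju_j\in V$. Comparing $\Sigma_{\xi_i}$ with the level sets of this layer and using \eqref{clu}, we find
\[
\|U_i\|_{\xi_i}+\|\nabla U_i\|_{\xi_i}\leq Cr^{-1/2}\|w\|_{H^1}+\Lambda^Cr\leq\Lambda^CB^{-3/2}.
\]
Now \eqref{carl} gives $\|U_i\|\leq\Lambda^CB^{-1/2}<1/2$ for every $i$. But $U_i-U_{i+1}=c_iu_i$, with $U_{m+1}=0$, and one of these vectors has norm $1$. This is a contradiction.
\end{proof}

\section{Counting estimate at the polynomial scale}\label{S3}

The preceding proof loses powers of $\Lambda$ in the length of the intervals, so Theorem~\ref{T2} needs a different argument. We say that $\xi$ is \emph{$(\lambda,\eps)$-resonant} if there are $u\in H_0^1(\Omega)$, $F\in L^2(\Omega)$ and $g\in L^2(\Sigma_\xi)$ such that
\begin{equation}\label{res}
(\Delta+\lambda^2)u=\lambda F+\lambda g\delta_\xi,\qquad\|u\|=1,\qquad\|F\|+\|g\|_\xi+\|u\|_\xi\leq\eps .
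\end{equation}

\begin{thm}\label{C2}
Assume that $\Sigma_\xi\cap\partial\Omega=\emptyset$ for $\xi\in I$. Let $\gamma\geq0$, let $\Lambda$ be large enough in terms of $\gamma$, and let
\[
1\leq B\leq\Lambda^{\gamma+1},\qquad0<\eps\leq B^{-1}\Lambda^{-2/3}.
\]
Consider the points $\xi\in I$ which satisfy \eqref{obs} for all $\lambda\in[\Lambda,2\Lambda]$ and are $(\lambda,\eps)$-resonant for some $\lambda\in[\Lambda,2\Lambda]$. They can be covered by $CB\Lambda^{d+1}$ intervals of length $CB^2\eps/\Lambda$.
\end{thm}

\begin{proof}
We take $X=\nabla\vfi/|\nabla\vfi|^2$ and use the resulting coordinates $(x,y)$, with $x=\vfi$ and $y\in\Sigma$. Fix a smooth measure $\ud y$ on $\Sigma$ and put $H=L^2(\Sigma,\ud y)$. The volume measure is $b\,\ud x\,\ud y$, and
\[
b\Delta=\partial_xa\partial_x+L_x ,
\]
where $a$ and $b$ are smooth and positive and $L_x$ is a symmetric second order operator on $\Sigma$.

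Put $h=1/\Lambda$ and cover $I$ by consecutive intervals $J=[x_J,x_J+\eta h]$. The number $\eta\in(0,1)$ will be fixed in Step 4, and the constants up to that point do not depend on it. In Steps 1 to 4 we fix $J$ and a number $\lambda\in[\Lambda,2\Lambda]$ different from all the $\lambda_k$. We use the variable $t=(x-x_J)/h\in[-1,1]$ and denote $\partial_t$ by a prime. Functions on $\Omega$ are regarded as functions of $t$ with values in $H$, and $[\,\cdot\,]_j$ is the norm of $H^j((-1,1);H)$. Thus
\begin{equation}\label{tr}
\sup_{|t|\leq1}\|\phi(t)\|_H\leq C[\phi]_1\leq Ch^{-1/2}\left(\|\phi\|+h\|\nabla\phi\|\right).
\end{equation}
Finally, $\Pi$ is the orthogonal projection on the span $E$ of the $e_k$ with $\lambda_k\leq4\Lambda$.

\medskip
\emph{Step 1. One resonant point.} Let $\xi=x_J+ht_\xi\in J$ satisfy \eqref{obs} and \eqref{res}. Put $G=(\Delta+\lambda^2)u$, $v=\Pi u$ and $N=\|v'(t_\xi)\|_H$. By \eqref{res},
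\begin{equation}\label{G}
|\la G,\phi\ra|\leq C\Lambda\eps\left(\|\phi\|+[\phi]_1\right),\qquad\phi\in H^1_0 .
\end{equation}
The function $z=u-v$ satisfies $4\Lambda\|z\|\leq\|\nabla z\|$. Hence
\[
\tfrac34\|\nabla z\|^2\leq|\la G,z\ra|\leq C\eps h^{-1/2}\|\nabla z\|,
\]
and \eqref{tr} gives
\begin{equation}\label{high}
\|u-v\|+[u-v]_1\leq C\eps,\qquad\|v(t_\xi)\|_H\leq C\eps .
\end{equation}
Taking $\phi\in E$ in \eqref{G} gives $\|(\Delta+\lambda^2)v\|\leq C\eps h^{-3/2}$. In the variable $t$, this implies
\begin{equation}\label{ode}
(av')'+h^2(L_x+\lambda^2b)v=r,\qquad[r]_0\leq C\eps .
\end{equation}
We apply \eqref{obs} to $v$ and get $1\leq CB(\eps\Lambda^{1/2}+N)$. Since $B\eps\Lambda^{1/2}\leq\Lambda^{-1/6}$, we have $N\geq c/B$.

In the interior of $\Omega$, the elements of $E$ are microlocalized at frequencies at most $5/h$, by the semiclassical functional calculus \cite[Chapter 14]{Zw}. Therefore
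\[
\|h^2L_xv(t)\|_H\leq C\|v(t)\|_H+O(h^\infty)
\]
uniformly. Both $\eps$ and the term $O(h^\infty)$ are smaller than $N$ for large $\Lambda$. Gronwall's lemma, applied to \eqref{ode} from the point $t_\xi$, now gives
\begin{equation}\label{dbl}
[v]_2\leq CN,\qquad N\geq c/B .
\end{equation}

\medskip
\emph{Step 2. Two resonant points.} Let $\xi_i,\xi_j\in J$ be two such points, with associated objects $u_i,v_i,G_i,r_i,N_i,t_i$ and $u_j,v_j,G_j,r_j,N_j,t_j$. Consider the Wronskian
\[
W(u,v)(t)=\la au'(t),v(t)\ra_H-\la u(t),av'(t)\ra_H .
\]
Let $\theta$ be equal to $1$ on $\{\vfi\leq x_J\}$, equal to $0$ on $\{\vfi\geq x_J+h\}$, and affine in $\vfi$ in between. Green's formula reads
\[
\int_0^1W(u_i,u_j)\,\ud t=h\left(\la G_i,\theta u_j\ra-\overline{\la G_j,\theta u_i\ra}\right).
\]
By \eqref{G}, \eqref{high} and \eqref{dbl}, the right-hand side is at most $C\eps(1+N_i+N_j)$ in modulus. By \eqref{high} and \eqref{dbl}, replacing $u_i,u_j$ by $v_i,v_j$ changes the left-hand side by at most $C\eps(N_i+N_j)$. By \eqref{ode},
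\[
W(v_i,v_j)'=\la r_i,v_j\ra_H-\la v_i,r_j\ra_H ,
\]
so $W(v_i,v_j)$ varies by at most $C\eps(N_i+N_j)$ on $[0,1]$. As $N_i,N_j\geq c/B$, we conclude that $|W(v_i,v_j)|\leq C\eps B^2N_iN_j$ on $[0,1]$. We evaluate at $t_i$ and recall that $v_i(t_i)$ and $v_j(t_j)$ are $O(\eps)$. This gives
\begin{equation}\label{orth}
\left|\la av_i'(t_i),\,v_j(t_i)-v_j(t_j)\ra_H\right|\leq C\eps B^2N_iN_j .
\end{equation}

\medskip
\emph{Step 3. A common subspace.} Let
\[
T_J:E\longrightarrow L^2(\Omega)\oplus H^2((-1,1);H)
\]
send a function to the pair formed by itself and its restriction to $|t|<1$. By \eqref{G} and the Riesz representation theorem, $(\Delta+\lambda^2)v=T_J^*\ell$ for some $\ell$ of norm at most $C\Lambda\eps$. Thus
\[
T_Jv=Q\ell,\qquad Q=T_J(\Delta+\lambda^2)^{-1}T_J^* .
\]
The operator $Q$ is self-adjoint and has finite rank. Put $\kappa=\Lambda\eps B/\eta$, and let $n_J(\lambda)$ be the number of eigenvalues of $Q$ of modulus larger than $1/\kappa$, counted with multiplicity. The distance from $T_Jv$ to the span of the corresponding eigenvectors is at most $C\Lambda\eps/\kappa\leq C\eta N$. Taking the derivative of the second component at $t=0$, we obtain a subspace $Y\subset H$, independent of $\xi\in J$, such that
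\begin{equation}\label{sub}
\dim Y\leq n_J(\lambda),\qquad\mathrm{dist}\left(v'(0)/N,\,Y\right)\leq C\eta .
\end{equation}

\medskip
\emph{Step 4. The count at a fixed frequency.} Let $\xi_1<\dots<\xi_m$ be points as in Step 1, with $t_{i+1}-t_i\geq\eps B^2/\eta$. We claim that
\begin{equation}\label{sturm}
m\leq2n_J(\lambda).
\end{equation}
Define
\[
p_i=\frac{(av_i')(t_i)}{N_i},\qquad
f_j(t)=\frac{v_j(t)-v_j(t_j)}{N_j(t-t_j)}=\frac1{N_j}\int_0^1v_j'(t_j+s(t-t_j))\,\ud s ,
\]
and let $M$ be the matrix with entries $M_{ij}=\la p_i,f_j(t_i)\ra_H$. Its diagonal entries are at least $\min a$. By \eqref{orth}, the other entries are at most $C\eta/|i-j|$ in modulus. The off-diagonal part of $M$ therefore has Hilbert--Schmidt norm at most $C\eta\sqrt m$, and trace norm at most $C\eta m$.

On the other hand, \eqref{dbl} and Minkowski's inequality give $[f_j']_0\leq C$. The vector $f_j(0)$ is an average of $v_j'/N_j$ over $[0,t_j]\subset[0,\eta]$. By \eqref{dbl} and \eqref{sub}, there is thus $y_j\in Y$ with $\|f_j(0)-y_j\|_H\leq C\sqrt\eta$. We write
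\[
M_{ij}=\la p_i,y_j\ra_H+\la p_i,f_j(0)-y_j\ra_H+\int_0^\eta\la\mathbf 1_{[0,t_i]}(t)\,p_i,f_j'(t)\ra_H\,\ud t .
\]
The first matrix has rank at most $n_J(\lambda)$. For vectors $\alpha_i,\beta_j$ in any Hilbert space, the matrix $(\la\alpha_i,\beta_j\ra)$ has trace norm at most $(\sum\|\alpha_i\|^2)^{1/2}(\sum\|\beta_j\|^2)^{1/2}$. The other two matrices thus have trace norm at most $C\sqrt\eta\,m$.

The diagonal part of $M$ is therefore within $C\sqrt\eta\,m$, in trace norm, of a matrix of rank at most $n_J(\lambda)$. This forces
\[
(m-n_J(\lambda))\min a\leq C\sqrt\eta\,m .
\]
We fix $\eta$ so small that \eqref{sturm} follows. Taking a maximal separated family, we see that the points of $J$ considered in Step 1 are covered by $2n_J(\lambda)$ intervals of length $CB^2\eps/\Lambda$.

\medskip
\emph{Step 5. The average over the frequency.} Let $\mu_k(s)$ be the ordered eigenvalues of $-\Delta+sT_J^*T_J$ on $E$. They are strictly increasing in $s$, because $T_J$ is injective. For $s\neq0$, the number $1/s$ is an eigenvalue of $Q$ if and only if $\lambda^2$ is one of the $\mu_k(s)$, and the multiplicities agree. Hence $n_J(\lambda)$ is the number of indices $k$ with $\mu_k(-\kappa)<\lambda^2<\mu_k(\kappa)$. It follows that
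\[
\int_\Lambda^{2\Lambda}n_J(\lambda)\,2\lambda\,\ud\lambda\leq\sum_k\left(\mu_k(\kappa)-\mu_k(-\kappa)\right)=2\kappa\,\mathrm{tr}\,T_J^*T_J .
\]
There are $O(\Lambda)$ intervals $J$, and the layers $\{|x-x_J|<h\}$ have bounded overlap. Since $\|e_k\|_{H^2}\leq Ch^{-2}$ for $e_k\in E$, we have $\sum_J\|T_Je_k\|^2\leq C\Lambda$. By Weyl's law,
\begin{equation}\label{avg}
\int_\Lambda^{2\Lambda}\sum_Jn_J(\lambda)\,\ud\lambda\leq C\eps B\Lambda^{d+1}.
\end{equation}

To finish, divide $[\Lambda,2\Lambda]$ into pieces of length between $\eps/2$ and $\eps$. A point which is $(\lambda,\eps)$-resonant for one $\lambda$ in a piece is $(\lambda',5\eps)$-resonant for every $\lambda'$ in that piece. We run the steps above with $5\eps$ in place of $\eps$. In each piece we choose $\lambda'$, different from all the $\lambda_k$, at which $\sum_Jn_J$ does not exceed its mean over the piece. By \eqref{avg}, the sum of these values is at most $CB\Lambda^{d+1}$. The theorem now follows from Step 4.
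\end{proof}

\section{Resolvent estimate}\label{S4}

We use the following results on a contraction semigroup on a Hilbert space, whose generator $\A$ has no spectrum on $i\R$. If $\|(\A-i\lambda)^{-1}\|\leq C\e^{C|\lambda|}$, then
\begin{equation}\label{sg1}
\|\e^{t\A}\A^{-n}\|=O\left((\ln t)^{-n}\right)
\end{equation}
by \cite{Bu,BD}. If $\|(\A-i\lambda)^{-1}\|=O(|\lambda|^p(\ln|\lambda|)^q)$ with $p>0$ and $q\geq0$, then
\begin{equation}\label{sg2}
\|\e^{t\A}\A^{-1}\|=O\left(t^{-1/p}(\ln t)^{q/p}\right)
\end{equation}
by \cite{BT,RSS}. Since $\A_\xi$ commutes with complex conjugation, it is enough to consider $\lambda>0$.

Let $\mathcal U=(u,v)$ and $\mathcal F=(f_1,f_2)$ satisfy $(\A_\xi-i\lambda)\mathcal U=\mathcal F$, that is,
\[
\nabla v-i\lambda\nabla u=\nabla f_1,\qquad\Delta u-v\delta_\xi-i\lambda v=f_2 .
\]
Eliminating $u$ gives
\begin{equation}\label{veq}
(\Delta+\lambda^2)v=\Delta f_1+i\lambda f_2+i\lambda v\delta_\xi .
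\end{equation}
Pairing the second equation with $v$ and taking real and imaginary parts gives
\begin{equation}\label{en}
\|v\|_\xi^2\leq\|\mathcal F\|\,\|\mathcal U\|,\qquad
\lambda\left|\|\nabla u\|^2-\|v\|^2\right|\leq\|\mathcal F\|\,\|\mathcal U\| .
\end{equation}
In particular $\A_\xi$ has no spectrum on $i\R$ if no eigenfunction of $\Delta$ vanishes on $\Sigma_\xi$.

\begin{lem}\label{L1}
Let $\lambda\geq1$ and $0<\eps\leq1$. If $\xi$ is not $(\lambda,\eps)$-resonant, then $\|(\A_\xi-i\lambda)^{-1}\|\leq C\eps^{-2}$.
\end{lem}

\begin{proof}
Put $z=\Delta(\lambda^2-\Delta)^{-1}f_1$. The spectral theorem gives $\lambda\|z\|+\|\nabla z\|\leq2\|\nabla f_1\|$ and $(\Delta+\lambda^2)z+\Delta f_1=2\lambda^2z$. By \eqref{veq},
\[
(\Delta+\lambda^2)(v+z)=\lambda(2\lambda z+if_2)+i\lambda v\delta_\xi .
\]
As $\xi$ is not resonant, $\|v+z\|\leq C\eps^{-1}(\|\mathcal F\|+\|v\|_\xi)$. Together with \eqref{en}, this yields
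\[
\|\mathcal U\|^2\leq C\eps^{-2}\left(\|\mathcal F\|^2+\|\mathcal F\|\,\|\mathcal U\|\right).
\]
Hence $\|\mathcal U\|\leq C\eps^{-2}\|\mathcal F\|$, which proves the lemma because $\A_\xi$ has compact resolvent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $\mathcal N_K$ be the set of points of $I^K$ which are $(\Lambda,\e^{-5K\Lambda})$-nodal for infinitely many $\Lambda=2^j$, and put $\mathcal N=\bigcup_K\mathcal N_K$. For $p>d+1$ we have
\[
\sum_{\Lambda=2^j}\Lambda^{d+1}\left|\ln\left(4\e^{-2K\Lambda}\right)\right|^{-p}<+\infty .
\]
By Theorem~\ref{C1}, the set $\mathcal N$ has logarithmic dimension at most $d+1$.

Let $\xi\notin\mathcal N$ and choose $K$ with $\xi\in I^K$. No eigenfunction vanishes on $\Sigma_\xi$, for otherwise $\xi$ would be nodal for all large $\Lambda$. Let $\lambda$ be large, take $\Lambda=2^j\in[2\lambda,4\lambda]$, and put $\eps_0=\e^{-5K\Lambda}$. Suppose that $u$ satisfies \eqref{res} for some $\eps$. Write $u=u_0+u_1$, where $u_0$ is the projection of $u$ on the eigenfunctions with $|\lambda_k^2-\lambda^2|\leq\eps_0/2$. The spectral theorem gives
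\[
\|u_1\|_{H^1}\leq C\Lambda^2\eps_0^{-1}\|(\Delta+\lambda^2)u\|_{H^{-1}}\leq C\Lambda^3\eps_0^{-1}\eps .
\]
Since $\xi$ is not $(\Lambda,\eps_0)$-nodal,
\begin{equation}\label{low}
\|u_0\|\leq\eps_0^{-1}\|u_0\|_\xi .
\end{equation}
As $\|u_0\|_\xi\leq\eps+C\|u_1\|_{H^1}$, we obtain $1\leq C\Lambda^3\eps_0^{-2}\eps$. Thus $\xi$ is not $(\lambda,\e^{-41K\lambda})$-resonant for large $\lambda$. Lemma~\ref{L1} and \eqref{sg1} give the decay estimate.

Suppose now that the data are analytic, that $\Sigma_\xi$ is connected, and that the damping acts on a nonempty open set $\omega\subset\Sigma_\xi$. If $u_0=\sum_{\lambda_k\leq\Lambda}c_ke_k$, then $\sum c_k\e^{\lambda_ks}e_k$ solves the homogeneous Dirichlet problem for $\partial_s^2+\Delta$. By analytic regularity up to the boundary \cite{MN}, $u_0$ extends holomorphically to a fixed complex neighbourhood of $\Omega$, where it is bounded by $\e^{C\Lambda}\|u_0\|$. Propagation of smallness for analytic functions on $\Sigma_\xi$ gives $\vartheta\in(0,1)$ such that
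\[
\|u_0\|_\xi\leq\e^{C\Lambda}\|u_0\|^{1-\vartheta}\|u_0\|_{L^2(\omega)}^\vartheta .
\]
So \eqref{low} implies $\|u_0\|\leq\e^{C'\Lambda}\|u_0\|_{L^2(\omega)}$. The rest of the argument, including Lemma~\ref{L1}, is unchanged when $\omega$ replaces $\Sigma_\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We discard the set $\mathcal N$, which has Hausdorff dimension zero, so that $\A_\xi$ has no spectrum on $i\R$. After a countable decomposition of $I_\gamma$, we may fix the constant $K\geq1$ in its definition. We apply Theorem~\ref{C2} with $\Lambda=2^j$ and $B=K(2\Lambda)^\gamma$.

For i), take $\gamma=0$ and $\eps=\Lambda^{-d}(\ln\Lambda)^{-\alpha d/2}$. The covering intervals have total length $O(j^{-\alpha d/2})$, which is summable because $\alpha>2/d$. By the Borel--Cantelli lemma and Lemma~\ref{L1}, almost every $\xi\in I_0$ satisfies
\[
\|(\A_\xi-i\lambda)^{-1}\|=O\left(\lambda^{2d}(\ln\lambda)^{\alpha d}\right).
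\]
We conclude by \eqref{sg2}, letting $\alpha$ run through a sequence decreasing to $2/d$.

For ii), take $\eps=\Lambda^{-\sigma}$. We obtain $O(\Lambda^{d+1+\gamma})$ intervals of length $O(\Lambda^{2\gamma-\sigma-1})$. The points covered for infinitely many $j$ form a set of Hausdorff dimension at most $(d+1+\gamma)/(\sigma+1-2\gamma)$. At the other points the resolvent is $O(\lambda^{2\sigma})$, and \eqref{sg2} gives $D_\xi(t)=O(t^{-1/\sigma})$.
\end{proof}

\appendix
\section{Appendix: optimality of the exponents}\label{SA}

We prove Theorem~\ref{T3}. The lower bounds on $D_\xi$ come from the following lemma.

\begin{lem}\label{L2}
Fix $\xi$. Let $\lambda\geq1$ and $0<\eps\leq1$, and suppose that $u\in H^2\cap H_0^1$ satisfies
\[
\|u\|=1,\qquad\|(\Delta+\lambda^2)u\|\leq\lambda\eps^2,\qquad\|u\|_\xi\leq\eps .
\]
Then $D_\xi(\eps^{-2}/8)\geq c_\xi\lambda^{-2}$.
\end{lem}

\begin{proof}
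This is clear if $i\lambda$ is an eigenvalue of $\A_\xi$. Otherwise let $R=(\A_\xi-i\lambda)^{-1}$, and let $v$ be the second component of $R(0,u)$. We pair \eqref{veq} with $u$ and use \eqref{en}. This gives $1\leq\|R\|\eps^2+\|R\|^{1/2}\eps$, so $\|R\|\geq\eps^{-2}/4$. The identity
\[
R=-\int_0^t\e^{s(\A_\xi-i\lambda)}\,\ud s+\e^{t(\A_\xi-i\lambda)}\A_\xi^{-1}(1+i\lambda R)
\]
shows that $\|R\|\leq t+\|\e^{t\A_\xi}\A_\xi^{-1}\|(1+\lambda\|R\|)$. We take $t=\eps^{-2}/8\leq\|R\|/2$.
\end{proof}

Both examples live on $\Omega=(\R/2\Z)\times\mathbb T$, where $\mathbb T$ is a flat torus of dimension $d-1$. The variables are $x\in[-1,1]$ and $y\in\mathbb T$, and
\[
\Delta=\frac{\partial_x^2+\Delta_y}{U(x)+V(y)},\qquad U(x)=400d-\cos\pi x,\qquad-400\leq V\leq0 .
\]
Thus the metric is $(U+V)(\ud x^2+\ud y^2)$, and $\rho$ is chosen so that the volume measure is $(U+V)\,\ud x\,\ud y$. Let $\vfi_0(x)$ be smooth, even, nondecreasing on $[0,1]$, and equal to $|x|$ for $1/4\leq|x|\leq3/4$. The interval $I$ will be a small neighbourhood of $1/2$.

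Separation of variables leads to the equation
\begin{equation}\label{SL}
\psi''+\lambda^2(U-s)\psi=0,\qquad0\leq s\leq1/4 .
\end{equation}
A solution which vanishes at $0$, $\xi'$ and $1$ is odd and $2$-periodic. It satisfies
\begin{equation}\label{small}
|\psi(\pm\xi)|\leq C\lambda|\xi-\xi'|\,\|\psi\|_{L^2(0,1)} .
\end{equation}
We first locate these solutions. The solution vanishing at $0$ is a positive amplitude times $\sin\Theta$, where
\[
\Theta(\lambda,s,x)=\lambda S(s,x)+O(\lambda^{-1}),\qquad S(s,x)=\int_0^x\sqrt{U(x')-s}\,\ud x' .
\]
The error remains $O(\lambda^{-1})$ after applying $\partial_x$, $\partial_s$ or $\lambda\partial_\lambda$. This is the usual WKB expansion: one takes for $\Theta$ the argument of the exact solution which has, at $x=0$, the Cauchy data of a complex WKB solution of high order.

Put $P(s,\xi)=S(s,\xi)/S(s,1)$ for $0<\xi<1$. Then $\partial_\xi P>0$. Also $\partial_sP<0$, because $-2\partial_s\ln S(s,\xi)$ is the mean of the decreasing function $(U-s)^{-1}$ over $[0,\xi]$ with weight $\sqrt{U-s}$. Fix a small $s_0>0$ and a small interval $\mathcal Q$ around $P(s_0,1/2)$. For $q\in\mathcal Q$ and $\xi\in I$, let $s(q,\xi)$ be the solution of $P(s,\xi)=q$.

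Let $k,n$ be integers with $k/n\in\mathcal Q$ and $n$ large. By the implicit function theorem, the equations
\[
\Theta(\lambda,s,\xi)=k\pi,\qquad\Theta(\lambda,s,1)=n\pi
\]
have a solution $(\lambda_{kn}(\xi),s_{kn}(\xi))$ such that, in $C^1(I)$,
\[
s_{kn}=s(k/n,\cdot)+O(n^{-2}),\qquad\lambda_{kn}/n=\pi/S(s(k/n,\cdot),1)+O(n^{-2}).
\]
For $\beta\in\{1/2,1\}$ we therefore have, in $C^1(I)$,
\begin{equation}\label{Gam}
\Gamma_{kn}(\xi):=\ln\left(\lambda_{kn}s_{kn}^\beta\right)=\ln n+\Gamma(k/n,\xi)+O(n^{-2}),
\end{equation}
where $\Gamma$ is smooth and
\[
\partial_\xi\Gamma=\left(\frac\beta s-\partial_s\ln S(s,1)\right)\frac{\partial_\xi P}{|\partial_sP|}\quad\text{at }s=s(q,\xi).
\]
The last factor is smooth and positive down to $s=0$, so the term $\beta/s$ dominates this expression and its derivative in $s$. Since $\partial_qs\neq0$, we may choose $s_0$, $\mathcal Q$ and $I$ so small that
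\begin{equation}\label{twist}
\partial_\xi\Gamma\geq c,\qquad|\partial_q\partial_\xi\Gamma|\geq c\qquad\text{on }\mathcal Q\times I .
\end{equation}

The next lemma matches these curves with the spectrum in the variable $y$.

\begin{lem}\label{L3}
Let $Z\subset\R$ be locally finite. Suppose that, for a sequence of $\Lambda$ tending to infinity, $Z$ has a subset $Z_\Lambda\subset[\ln\Lambda,\ln\Lambda+C]$ of at least $c\Lambda^{d-1}$ points at mutual distances at least $c\Lambda^{1-d}$. Then there is $\tau\in[0,1]$ with the following property. For almost every $\xi\in I$ there are arbitrarily large $n$, integers $k$ with $k/n\in\mathcal Q$, and points $\xi'\in I$ such that
\begin{equation}\label{ubi}
\Gamma_{kn}(\xi')\in\tau+Z,\qquad|\xi-\xi'|\leq Cn^{-d-1}.
\end{equation}
\end{lem}

\begin{proof}
Fix $C_1>6\sup\partial_\xi\Gamma$ and a rectangle $\mathcal R=I'\times T'\subset I\times[0,1]$ with sides $l$ and $C_1l$. The constants below do not depend on $\mathcal R$, provided that $\Lambda$ is large in terms of $\mathcal R$. Put $w=\Lambda^{-d-1}$ and fix $\xi_1\in I'$.

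For $z\in Z_\Lambda$, consider the coprime pairs $(k,n)$ such that $k/n\in\mathcal Q$ and $\Gamma_{kn}(\xi_1)-z$ lies in the middle third of $T'$. They satisfy $n\asymp\Lambda$. By \eqref{Gam}, they include the primitive lattice points in the dilate by $\e^z$ of a fixed plane region of area at least $cl$. So there are at least $cl\Lambda^2$ of them. To each triple $(k,n,z)$ we attach the strip
\[
\{(\xi,\tau):\ \xi\in I',\ |\Gamma_{kn}(\xi)-z-\tau|\leq w\}\subset\mathcal R ,
\]
which has area $2wl$. The sum $\Phi$ of the indicator functions of the strips satisfies $\int\Phi\geq cl^2$.

Fix one strip $(k,n,z)$. We estimate its intersections with the strips $(k',n',z')$, in terms of $\theta=|k/n-k'/n'|$. Strips with the same $(k',n')$ are disjoint, and distinct fractions are at least $c\Lambda^{-2}$ apart. Hence the fractions with $\theta\leq C_2\Lambda^{-2}$ are bounded in number, and they contribute $O(wl)$.

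For the other fractions, if $C_2$ is large, \eqref{Gam} and \eqref{twist} give
\[
|\partial_\xi(\Gamma_{kn}-\Gamma_{k'n'})|\asymp\theta\quad\text{on }I.
\]
Each intersection then has area $O(w^2/\theta)$, and it is nonempty for $O(1+\theta l\Lambda^{d-1})$ values of $z'$. Summing over the fractions gives a total of
\[
O\left(w^2(\Lambda^2\ln\Lambda+l\Lambda^{d+1})\right)=O(wl),
\]
because $d\geq2$.

Thus $\int\Phi^2\leq C\int\Phi$. By the Cauchy--Schwarz inequality, the strips cover a fixed proportion of $\mathcal R$. Consider the set of $(\xi,\tau)$ such that
\[
\mathrm{dist}(\Gamma_{kn}(\xi)-\tau,Z)\leq Cn^{-d-1}
\]
for some $k$ and arbitrarily large $n$. It occupies a fixed proportion of every such rectangle, so it has full measure by the Lebesgue density theorem. Fubini's theorem provides $\tau$, and the first inequality in \eqref{twist} provides $\xi'$.
\end{proof}

We combine this with the mass transference principle \cite{BV}. Let $f$ be a gauge such that $f(r)/r$ increases to $+\infty$ as $r$ decreases to $0$, and let $r_i\to0$. If almost every point of an interval lies in infinitely many of the balls with centres $x_i$ and radii $f(r_i)$, then the points of that interval which lie in infinitely many of the balls with centres $x_i$ and radii $r_i$ form a set of infinite $f$-Hausdorff measure.

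For each $n$, only finitely many points $\xi'$ satisfy the first condition in \eqref{ubi}. The principle therefore shows that, in every subinterval of $I$, the second condition in \eqref{ubi} can be strengthened to
\begin{align}
&|\xi-\xi'|\leq Cn^{-\sigma-1}&&\text{on a set of Hausdorff dimension}\geq\tfrac{d+1}{\sigma+1},\label{J1}\\
&|\xi-\xi'|\leq\exp\left(-cn^{(d+1)/p}\right)&&\text{on a set of logarithmic dimension}\geq p,\label{J2}
\end{align}
for any $\sigma>d$ and $p>0$.

\begin{proof}[Proof of Theorem~\ref{T3} i)]
Take $V=0$, $\vfi=\vfi_0$ and $\beta=1/2$. For $\alpha\in[1,2]^{d-1}$ and $m\in\Z^{d-1}\setminus\{0\}$, put
\[
\mu_m=\Big(\sum_i\alpha_i^2m_i^2\Big)^{1/2},\qquad Z=\{\ln\mu_m\}.
\]
We check the hypothesis of Lemma~\ref{L3} for some $\alpha$. It is clear if $d=2$. If $d\geq3$, choose $\alpha$ uniformly at random. For distinct $m,m'\in[\Lambda,2\Lambda]^{d-1}$, the probability that $|\mu_m^2-\mu_{m'}^2|\leq\Lambda^{3-d}$ is at most $C\Lambda^{2-d}/|m-m'|$. The expected number of such pairs is therefore $O(\Lambda^{d-1})$. By Fatou's lemma there is $\alpha$ for which their number is $O(\Lambda^{d-1})$ along a sequence of $\Lambda$. A graph of bounded average degree has an independent set of positive density, and this provides $Z_\Lambda$.

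Let $\tau$ be given by the lemma, and let $\mathbb T$ be the rectangular torus with sides $2\pi\e^{-\tau}/\alpha_i$. The condition $\Gamma_{kn}(\xi')\in\tau+Z$ says that $\lambda^2s$ is an eigenvalue of $-\Delta_y$, where $\lambda=\lambda_{kn}(\xi')\asymp n$ and $s=s_{kn}(\xi')$. The product of a corresponding eigenfunction and the solution $\psi$ of \eqref{SL} is an eigenfunction of $\Delta$ of frequency $\lambda$, which vanishes on $\Sigma_{\xi'}$.

Let $\xi$ belong to the set in \eqref{J2}. By \eqref{small} and Lemma~\ref{L2},
\[
D_\xi\left(\exp(cn^{(d+1)/p})\right)\geq c_\xi n^{-2}
\]
for arbitrarily large $n$. If $p<d+1$, this excludes $D_\xi(t)=O((\ln t)^{-2})$. So the exceptional set has logarithmic dimension at least $d+1$, and Theorem~\ref{T1} gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3} ii)]
Take $\beta=1$, $\alpha_i=2^{(i-1)/(d-1)}$ for $1\leq i\leq d-1$, and
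\[
Z=\Big\{\ln\sum_i\alpha_i(2m_i+1):\ m_i\in\Z,\ m_i\geq0\Big\}.
\]
The $\alpha_i$ are linearly independent algebraic integers in a field of degree $d-1$. Taking norms gives $|\alpha\cdot m|\geq c|m|^{2-d}$ for nonzero integer vectors $m$. Hence the points with $m\in[\Lambda,2\Lambda]^{d-1}$ satisfy the hypothesis of Lemma~\ref{L3}.

Let $\tau$ be given by that lemma and put $\omega_i=\e^\tau\alpha_i\in[1,6]$. On $\mathbb T=(\R/8\Z)^{d-1}$ choose a smooth $V$, with $-400\leq V\leq0$, such that
\[
V(y)=-\sum_i\omega_i^2y_i^2\quad\text{for }|y|\leq2 .
\]
The condition $\Gamma_{kn}(\xi')\in\tau+Z$ now says that $\lambda^2s$ is an eigenvalue of the harmonic oscillator $-\Delta_y+\lambda^2\sum\omega_i^2y_i^2$. Since $s\leq1/4$, the corresponding normalized Hermite function is $O(\lambda^{-\infty})$ in $H^2(\{|y|>3/4\})$. We cut it off and multiply it by $\psi$. By \eqref{small}, we obtain a function $u$ supported in $\{|y|<1\}$ such that
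\begin{equation}\label{qm}
\|u\|=1,\qquad\|(\Delta+\lambda^2)u\|=O(\lambda^{-\infty}),\qquad\|u\|_{L^2(\{|x|=\xi\})}\leq C\lambda|\xi-\xi'| .
\end{equation}

To obtain geometric control, we add components to the damper inside the open set
\[
\mathcal O=\{|y|>1,\ |x|\neq1/2\},
\]
which these functions do not see. Up to a change of time, the geodesics are the solutions of
\[
\ddot x=\tfrac12U'(x),\qquad\ddot y=\tfrac12\nabla V(y),\qquad\dot x^2=U(x)-s,\qquad|\dot y|^2=V(y)+s,
\]
where $s$ is a constant. If a geodesic stays in $\{|y|\leq1\}$, then $s\leq36(d-1)<\min U$, so it crosses $\{|x|=1/2\}$ transversally. Every other geodesic meets $\mathcal O$, because $U'(\pm1/2)\neq0$.

Choose a smooth function $\chi>0$ on $\mathcal O$ which tends to $0$ at $\partial\mathcal O$. The unit tangent bundle has dimension $2d-1$. By Thom's transversality theorem, we may therefore assume that the first $2d$ derivatives of $\chi$ along a geodesic never vanish simultaneously. By Sard's theorem, each geodesic which meets $\mathcal O$ then crosses some regular level set of $\chi$ transversally.

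By compactness of the unit tangent bundle, there are finitely many regular values $c_1,\dots,c_l>0$ such that every geodesic crosses transversally either $\{|x|=1/2\}$ or one of the sets $\{\chi=c_i\}$. Let $\zeta$ be a smooth function on $[0,+\infty)$, equal to $1$ near $0$, whose zeros are simple and are exactly $c_1,\dots,c_l$. Put
\[
\vfi=\tfrac12+\left(\vfi_0-\tfrac12\right)\zeta(\chi),
\]
with $\zeta(\chi)=1$ outside $\mathcal O$. Then $1/2$ is a regular value of $\vfi$, and every geodesic crosses $\Sigma_{1/2}$ transversally. After shrinking $I$, the same holds for all $\xi\in I$, and $\Sigma_\xi$ is the union of $\{|x|=\xi\}$ and a subset of $\mathcal O$. In particular $I_0=I$.

Now \eqref{ubi}, \eqref{qm} and Lemma~\ref{L2} with $\eps=C\lambda^{-d}$ give $\limsup t^{1/d}D_\xi(t)>0$ for almost every $\xi\in I$. In the same way, for $\sigma'>\sigma>d$, \eqref{J1} gives $\limsup t^{1/\sigma'}D_\xi(t)>0$ on a set of dimension at least $(d+1)/(\sigma'+1)$. The bound $D_\xi(t)=O(t^{-1/\sigma})$ fails on this set. We let $\sigma'$ decrease to $\sigma$, and Theorem~\ref{T2} ii) gives the matching upper bound.
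\end{proof}

\begin{thebibliography}{CPSST}
\small
\bibitem[AHT]{AHT} K. Ammari, A. Henrot and M. Tucsnak, Asymptotic behaviour of the solutions and optimal location of the actuator for the pointwise stabilization of a string, \emph{Asymptot. Anal.} 28 (2001), 215--240.
\bibitem[BRT]{BRT} A. Bamberger, J. Rauch and M. Taylor, A model for harmonics on stringed instruments, \emph{Arch. Rational Mech. Anal.} 79 (1982), 267--290.
\bibitem[BLR]{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.
\bibitem[BD]{BD} C. Batty and T. Duyckaerts, Non-uniform stability for bounded semi-groups on Banach spaces, \emph{J. Evol. Equ.} 8 (2008), 765--780.
\bibitem[BV]{BV} V. Beresnevich and S. Velani, A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures, \emph{Ann. of Math.} 164 (2006), 971--992.
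\bibitem[BS]{BS} M. Sh. Birman and M. Z. Solomyak, Remarks on the spectral shift function, \emph{J. Soviet Math.} 3 (1975), 408--419.
\bibitem[BT]{BT} A. Borichev and Y. Tomilov, Optimal polynomial decay of functions and operator semigroups, \emph{Math. Ann.} 347 (2010), 455--478.
\bibitem[Bu]{Bu} N. Burq, D\'ecroissance de l'\'energie locale de l'\'equation des ondes pour le probl\`eme ext\'erieur et absence de r\'esonance au voisinage du r\'eel, \emph{Acta Math.} 180 (1998), 1--29.
\bibitem[CPSST]{CPSST} R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov, Non-uniform stability of damped contraction semigroups, \emph{Anal. PDE} 16 (2023); arXiv:1911.04804.
\bibitem[CST]{CST} H. Christianson, E. Schenck and M. Taylor, Wave decay with singular damping, arXiv:2503.04917.
\bibitem[Co]{Co} A. C\'ordoba, The Kakeya maximal function and the spherical summation multipliers, \emph{Amer. J. Math.} 99 (1977), 1--22.
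\bibitem[GL]{GL} J. Galkowski and M. L\'eautaud, Control from an interior hypersurface, \emph{Trans. Amer. Math. Soc.} 373 (2020); arXiv:1711.03939.
\bibitem[GZ]{GZ} J. Galkowski and S. Zelditch, Lower bounds for Cauchy data on curves in a negatively curved surface, \emph{Israel J. Math.} 244 (2021); arXiv:2002.09456.
\bibitem[Ha]{Ha} F. Hassine, Remark on the pointwise stabilization of an elastic string equation, arXiv, December 2018.
\bibitem[JTZ]{JTZ} S. Jaffard, M. Tucsnak and E. Zuazua, Singular internal stabilization of the wave equation, \emph{J. Differential Equations} 145 (1998), 184--215.
\bibitem[Le]{Le} G. Lebeau, \'Equation des ondes amorties, in \emph{Algebraic and Geometric Methods in Mathematical Physics}, Kluwer, 1996, 73--109.
\bibitem[LR]{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.
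\bibitem[Ma]{Ma} A. S. Markus, \emph{Introduction to the Spectral Theory of Polynomial Operator Pencils}, Amer. Math. Soc., 1988.
\bibitem[MN]{MN} C. B. Morrey and L. Nirenberg, On the analyticity of the solutions of linear elliptic systems of partial differential equations, \emph{Comm. Pure Appl. Math.} 10 (1957), 271--290.
\bibitem[RT]{RT} J. Rauch and M. Taylor, Exponential decay of solutions to hyperbolic equations in bounded domains, \emph{Indiana Univ. Math. J.} 24 (1974), 79--86.
\bibitem[RSS]{RSS} J. Rozendaal, D. Seifert and R. Stahn, Optimal rates of decay for operator semigroups on Hilbert spaces, \emph{Adv. Math.} 346 (2019), 359--388.
\bibitem[TZ]{TZ} J. A. Toth and S. Zelditch, Nodal intersections and geometric control, \emph{J. Differential Geom.} 117 (2021); arXiv:1708.05754.
\bibitem[Tu]{Tu} M. Tucsnak, On the pointwise stabilization of a string, in \emph{Control and Estimation of Distributed Parameter Systems}, Birkh\"auser, 1998.
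\bibitem[Zw]{Zw} M. Zworski, \emph{Semiclassical Analysis}, Amer. Math. Soc., 2012.
\end{thebibliography}

\end{document}
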